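# Locality of the Bass Local Volatility model

Claude

*Autonomous unpublished manuscript*

## Abstract

Dupire's formula recovers the volatility at a strike from call prices near that strike. The Bass local volatility model is instead calibrated through a nonlocal fixed-point equation, which also involves the unquoted wings of the marginals. We show that any change of the wings affects the calibrated volatility at almost every quoted strike, but that this effect is exponentially small, uniformly over all extrapolations. We also find the exact rate. If two maturities are $h$ apart, the largest possible effect at Dupire distance $D$ from the wings is $\exp(-(\sqrt\pi+o(1))D/\sqrt h)$ as $h\to0$.

## 1 Introduction

Local volatility models are fitted to call prices, which are quoted only on a bounded range of strikes. Beyond that range, in the *wings*, the smile has to be extrapolated, largely by convention. In the Dupire model [12] this does not affect the volatility inside the quoted range, since Dupire's formula only involves derivatives of the price surface at the given strike.

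No such formula is available for the Bass local volatility (Bass-LV) model of Backhoff-Veraguas–Beiglböck–Huesmann–Källblad [4] and Conze and Henry-Labordère [11]. Between two maturities at distance $h$, with marginals $\mu$ and $\nu$, this model is the martingale
$$M_t=f_t(B_t),\qquad f_t=\phi_{h-t}*f,\qquad M_0\sim\mu,\quad M_h\sim\nu. \tag{1.1}$$
Here $f$ is non-decreasing, $\phi_s$ is the centered Gaussian density of variance $s$, and $B$ is a Brownian motion whose initial law $\alpha$ is part of the unknown. The local volatility is
$$\sigma(t,K):=f_t'\big(f_t^{-1}(K)\big),\qquad t\in[0,h).$$
Calibration amounts to solving the equation of [11],
$$F_\alpha=F_\mu\circ\big(\phi_h*(Q_\nu\circ(\phi_h*F_\alpha))\big). \tag{1.2}$$
Acciaio, Marini and Pammer [2] prove that iterating (1.2) converges at a linear rate for suitable compactly supported marginals, and they reach general marginals by approximation. Extrapolation and truncation both alter the wings, and (1.2) couples all strikes. We therefore ask:

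*How much does the Bass local volatility at a quoted strike depend on the wings?*

Within one period the price travels a fixed distance with probability of order $e^{-c/h}$, so one could hope for an influence of this size. On the other hand, the derivative of the fixed-point map is a Markov operator [2], so one could fear that perturbations diffuse across all strikes. We show that the true order is $e^{-c/\sqrt h}$ and determine $c$.

Write $\mathsf C_\xi(K)=\int(x-K)^+\xi(dx)$ for call prices and $\Delta=\mathsf C_\nu-\mathsf C_\mu$ for the calendar spread. By a *pair* we always mean an irreducible pair $(\mu,\nu)$ with finite second moments; see Section 2.

**Definition 1.1** (Regularity). Let $I$ be a bounded open interval and $\Lambda\ge1$. A pair is *$(\Lambda,h)$-regular on $I$* if $\mu$ and $\nu$ have densities $\rho_\mu,\rho_\nu$ on $I$ and
$$\Lambda^{-1}\le\rho_\mu,\ \rho_\nu,\ \Delta/h\le\Lambda\quad\text{on }I.$$

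This condition involves only call prices with strikes in $I$. Outside $I$ the marginals may have atoms, gaps or heavy tails, and the pair may be arbitrarily close to a reducible one. Objects attached to a second pair $(\tilde\mu,\tilde\nu)$ carry a tilde.

**Theorem 1.2.** *There are $c,C>0$, depending only on $\Lambda$, with the following property. Let two pairs be $(\Lambda,h)$-regular on $I$, let $t\in[0,h)$, and let $K\in I$ satisfy $\operatorname{dist}(K,\partial I)\ge C\sqrt h$. Then:*

*(i)* Ellipticity: $c\le\sigma(t,K)\le C$.

*(ii)* Exponential locality: *if $\mathsf C_{\tilde\mu}=\mathsf C_\mu$ and $\mathsf C_{\tilde\nu}=\mathsf C_\nu$ on $I$, then*
$$|\tilde\sigma(t,K)-\sigma(t,K)|\le Ce^{-c\operatorname{dist}(K,\partial I)/\sqrt h}.$$

*(iii)* Local Lipschitz stability: *in general, with $\delta:=|\rho_{\tilde\mu}-\rho_\mu|+|\rho_{\tilde\nu}-\rho_\nu|+|\tilde\Delta-\Delta|/h$,*
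$$|\tilde\sigma(t,K)-\sigma(t,K)|\le Ce^{-c\operatorname{dist}(K,\partial I)/\sqrt h}+C\operatorname*{ess\,sup}_{x\in I}e^{-c|x-K|/\sqrt h}\,\delta(x).$$

In contrast with the Dupire model, the influence of the wings never vanishes on an interval.

**Proposition 1.3.** *In the situation of Theorem 1.2(ii), suppose that $\tilde\sigma(t,\cdot)=\sigma(t,\cdot)$ on a non-empty open subinterval of $I$, for some $t\in[0,h)$. Then $(\tilde\mu,\tilde\nu)=(\mu,\nu)$.*

To identify the rate of decay, we let the maturities approach each other.

**Assumption 1.4.** The pairs $(\mu_h,\nu_h)$, $h\in(0,1]$, have densities on a bounded open interval $I_0\supset\bar I$. There are continuous functions $\rho,\sigma_D\colon\bar I_0\to(0,\infty)$ such that, uniformly on $I_0$ as $h\to0$,
$$\rho_{\mu_h}\to\rho,\qquad\rho_{\nu_h}\to\rho,\qquad\Delta_h/h\to\tfrac12\sigma_D^2\rho.$$

Thus $\sigma_D$ is the Dupire volatility. It induces the distance $\operatorname{dist}_D(K,K')=\big|\int_K^{K'}dx/\sigma_D(x)\big|$, familiar from short-maturity asymptotics [8]. For example, the Black–Scholes marginals with volatility $s$ at times $T>0$ and $T+h$ satisfy the assumption whenever $\bar I_0\subset(0,\infty)$, and then $\operatorname{dist}_D(K,K')=|\log(K/K')|/s$.

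Let $\sigma_h$ be the Bass local volatility of $(\mu_h,\nu_h)$. For $J\subset I$ set
$$\operatorname{osc}_h(J):=\sup|\tilde\sigma(t,K)-\sigma_h(t,K)|.$$
The supremum runs over $t\in[0,h)$, $K\in J$, and all pairs $(\tilde\mu,\tilde\nu)$ with the same call prices on $I$ as $(\mu_h,\nu_h)$. It measures how much of the volatility on $J$ is left undetermined by the quotes. Our second main result is the following.

**Theorem 1.5.** *Under Assumption 1.4, for every compact interval $J\subset I$ with non-empty interior,*
$$\lim_{h\to0}\sqrt h\,\log\operatorname{osc}_h(J)=-\sqrt\pi\,\operatorname{dist}_D(J,\partial I).$$

In words, each one-period standard deviation between a strike and the wings divides their influence by $e^{\sqrt\pi}\approx5.9$, whatever the shape of the smile. In Section 4 we deduce that barrier prices are insensitive to the wings. We also compute the response of the volatility to a bump in the call prices, which is a damped oscillation.

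**Remark 1.6** (The constant $\sqrt\pi$). Let $h=1$. Where both marginals have the same constant density, (1.2) formally reduces to $g=\phi_2*g$. The exponential solutions are $e^{zx}$ with $z^2\in2\pi i\mathbb Z$. The double root $z=0$ gives the affine solutions. Of these, the constant reflects the translation invariance of (1.2), and the slope is fixed by the calendar spread. The next roots are $\sqrt\pi(\pm1\pm i)$, and they carry the influence of the wings.

**Remark 1.7** (Scope). Theorem 1.2(ii) applies to any truncation that preserves the quotes on $I$, in particular to one made in order to meet the hypotheses of [2]. Part (iii) covers truncations that change the quotes slightly. Our results are one-dimensional and need densities on $I$, so they do not cover an initial period with $\mu$ a Dirac mass.

**Other related literature.** Existence of the martingale (1.1) is studied in [4, 5], and its computation in [11, 2, 14]. The closest results to ours concern stability. Beiglböck–Jourdain–Margheriti–Pammer [6, Corollary 1.4] show that its law depends continuously on the marginals. Acciaio and Marini [1, Theorem 1.3] prove weak continuity of $\alpha$, also for non-Gaussian reference measures. Both results are qualitative and require the entire marginals to converge. Qin–Che–Yang–Feng [16] design tail extrapolations for the Bass-LV model. We are not aware of an earlier estimate of the influence of the wings. For yield curves, locality is a standard criterion in the choice of an interpolation method [13].

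Several of our tools are classical. The proof of Theorem 1.2 adapts the energy method for Saint-Venant's principle in elasticity [18]. The proof of Theorem 1.5 combines exponential weights that avoid the characteristic roots, as in [3], with a blow-up argument in the style of [17]. The roots in Remark 1.6 govern time-periodic heat conduction [9], and their analogues appear in the theory of Gaussian random walks [10]. Systems of the form (1.2), with a related integrated identity, also occur in coding theory [15].

**Outline of the paper.** Section 2 rewrites the calibration problem as a conservation law in the strike variable. Section 3 contains the interior estimates and the proofs of the main results. Section 4 gives two applications, and Appendix A contains a Liouville-type lemma.

**Notations.**

- $\phi=\phi_1$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.
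- $F_\xi$ and $Q_\xi$ are the distribution and quantile functions of $\xi$.
- $[x,y]$ is the closed interval with endpoints $x$ and $y$, in either order.
- $c,C$ are positive constants that may change from line to line. Unless stated otherwise they depend only on $\Lambda$, as do the constants in $O(\cdot)$.

## 2 Background and reformulation

### 2.1 The Bass martingale

Following [7], we call $(\mu,\nu)$ *irreducible* if the means agree, $\Delta\ge0$, and $\{\Delta>0\}$ is an interval of full $\mu$-measure. The next theorem is the only result on martingale transport that we use.

**Theorem 2.1** ([4, Theorems 1.5 and 3.1], [5, Theorem 1.3]). *For every irreducible pair with finite second moments and every $h>0$, there are a law $\alpha$ and a non-decreasing $f\colon\mathbb R\to\mathbb R$ such that (1.1), with $B_0\sim\alpha$, is a martingale from $\mu$ to $\nu$. Its law is unique.*

Put $\varepsilon=\sqrt h$. Replace $M_t$ and $B_t$ by $M_{ht}/\varepsilon$ and $B_{ht}/\varepsilon$, and multiply all laws by $1/\varepsilon$. The time horizon becomes $1$. The new densities, calendar spread and volatility are
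$$\rho_\mu(\varepsilon k),\qquad\rho_\nu(\varepsilon k),\qquad\Delta(\varepsilon k)/h,\qquad\sigma(ht,\varepsilon k).$$
Hence we may take $h=1$, provided that $\mu$ and $\nu$ are allowed to be finite measures of equal mass. This mass never enters our estimates. From now on we work in these units, write $k$ for rescaled strikes, and assume that the pair is $(\Lambda,1)$-regular on $I=(a,b)$.

### 2.2 The calibration problem in strike coordinates

The set where $\phi*|f|$ is finite is an interval carrying $\alpha$. On it, $f_0$ is continuous and strictly increasing. Its image is an interval carrying $\mu$, and so contains $I$. Define the non-decreasing functions
$$q:=f_0^{-1},\qquad r(y):=\sup\{z:f(z)\le y\}\in[-\infty,\infty].$$
Given $M_0=x$, the distribution function of $M_1$ is $y\mapsto\Phi(r(y)-q(x))$. Set
$$A(x,y):=\Phi(r(y)-q(x))-1_{\{y\ge x\}},\qquad s_k(x,y):=1_{\{x>k\}}-1_{\{y>k\}}.$$
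The product $As_k$ equals $|A|$ when $k$ separates $x$ from $y$, and it vanishes otherwise.

**Lemma 2.2.** *For $k\in I$,*
$$\int A(k,y)\,dy=0,\qquad\int A(x,k)\,\mu(dx)=\Delta'(k),\qquad\iint As_k\,\mu(dx)\,dy=\Delta(k). \tag{2.1}$$
*On $I$, the function $q$ is $C^1$ and $r$ is strictly increasing and locally Lipschitz. Moreover,*
$$\frac1{q'(k)}=\sigma(0,k)=\int\phi(r(y)-q(k))\,dy,\qquad\frac{\rho_\nu(k)}{r'(k)}=\int\phi(r(k)-q(x))\,\mu(dx)\quad\text{a.e.} \tag{2.2}$$

*Proof.* Let $\theta=\sqrt{1-t}$. Expressing a mean through the distribution function, and then differentiating, gives
$$f_t(z)-k=\int\Big(1_{\{y\ge k\}}-\Phi\Big(\frac{r(y)-z}\theta\Big)\Big)dy,\qquad f_t'(z)=\frac1\theta\int\phi\Big(\frac{r(y)-z}\theta\Big)dy. \tag{2.3}$$
For $t=0$ and $z=q(k)$ these are the first identities in (2.1) and (2.2).

Next,
$$F_\nu(k)=\int\Phi(r(k)-q(x))\,\mu(dx)=(\phi*F_\alpha)(r(k)),$$
and $\phi*F_\alpha$ is smooth with positive derivative. As $\Delta'=F_\nu-F_\mu$, this gives the second identities and the properties of $r$.

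Finally, by the martingale property, $\Delta(k)$ is the integral of $(M_1-k)^+1_{\{M_0\le k\}}+(k-M_1)^+1_{\{M_0>k\}}$. This is the third identity in (2.1). ∎

One may view $A(x,y)\mu(dx)dy$ as a current between $x$ and $y$. The first two identities in (2.1) prescribe its sources, and the third prescribes its net flux through $k$. If two pairs have the same quotes on $I$, the difference of their currents has neither sources nor net flux in $I$. It is the absence of net flux that makes the decay exponential.

## 3 Analysis of the calibration equations

### 3.1 Basic properties

We first show that the data on $I$ control the model inside $I$, whatever the wings are. Set $\ell=6\Lambda$ and $H(x,y):=|A(x,y)|+\phi(r(y)-q(x))$.

**Lemma 3.1.**

*(i) If $x,x+\ell\in I$, then $r(x+\ell)\ge q(x)+1$ and $q(x+\ell)\ge r(x)+1$.*

*(ii) There is $R_0=R_0(\Lambda)$ such that, for $k\in I$ with $\operatorname{dist}(k,\partial I)\ge R_0$ and $0\le R\le\operatorname{dist}(k,\partial I)$,*
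$$\int_{|y-k|\ge R}H(k,y)\,dy+\int_{|x-k|\ge R}H(x,k)\,\mu(dx)+\iint_{|x-k|\vee|y-k|\ge R}As_k\,\mu(dx)\,dy\le Ce^{-cR^2}.$$

*Proof.* (i): Let $k=x+3\Lambda$ and restrict the flux integral in (2.1) to $[x,k]\times[k,x+\ell]$. By monotonicity,
$$\Lambda\ge\Lambda^{-1}(3\Lambda)^2\,\bar\Phi\big(r(x+\ell)-q(x)\big).$$
Since $1/9<\bar\Phi(1)$, the first claim follows. The transposed square gives the second.

(ii): As $H$ is bounded and $\rho_\mu\le\Lambda$ on $I$, it suffices to treat $R\ge R_0$. Let $x\le k$ and $y\ge k+R$, and pick
$$y'\in[k+\tfrac R4,k+\tfrac R4+1],\qquad x'\in[k+\tfrac{3R}4-1,k+\tfrac{3R}4].$$
Write $r(y)-q(x)=p_1+p+p_2$, where
$$p_1=r(y')-q(x),\qquad p=q(x')-r(y'),\qquad p_2=r(y)-q(x').$$
If $R_0$ is large, then (i) and monotonicity give $p_1,p_2\ge0$, and iterating (i) gives $p\ge\max(1,cR)$. Recall that $\bar\Phi\le\phi$ on $[1,\infty)$ and that $e^{-s}\phi(s)\le C\bar\Phi(s)$ for $s\ge0$. Hence
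$$H(x,y)\le2\phi(p_1+p+p_2)\le Ce^{-p^2/2}\bar\Phi(p_1)\bar\Phi(p_2)\le Ce^{-cR^2}|A(x,y')|\,|A(x',y)|.$$
Average over $y'$ with respect to Lebesgue measure and over $x'$ with respect to $\mu$. Then integrate over $x\le k$ and $y\ge k+R$. The flux identity gives
$$\iint_{x\le k,\ y\ge k+R}H\,\mu(dx)\,dy\le Ce^{-cR^2}\Delta(k)\,\Delta(k+\tfrac{3R}4)\le Ce^{-cR^2}.$$
Taking instead $x=k$ and using $|A(k,y')|\le1$, we get $\int_{y\ge k+R}H(k,y)\,dy\le Ce^{-cR^2}$.

The facts used here are unchanged by reflecting the line and by exchanging $(q,\mu)$ with $(r,dy)$. This gives the remaining parts of the three integrals. ∎

**Lemma 3.2.** *There is $\ell_0=\ell_0(\Lambda)\ge R_0+1$ such that, on $I':=\{k:a+\ell_0\le k\le b-\ell_0\}$,*
$$c\le q'\le C,\qquad c\le r'\le C,\qquad|r-q|\le C.$$

*Proof.* The lower bounds follow from (2.2) and Lemma 3.1(ii) with $R=0$.

The mean absolute deviation from the mean is at most twice that from the median, and $\min(\Phi,\bar\Phi)\le C\phi$. Therefore
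$$\int|A(k,y)|\,dy\le2\int\min(\Phi,\bar\Phi)\big(r(y)-q(k)\big)\,dy\le\frac C{q'(k)}.$$
If $k$ separates $x$ from $y$, then $|A(x,y)|\le|A(k,y)|$ by monotonicity. The flux identity and Lemma 3.1(ii) thus give
$$\Lambda^{-1}\le\Delta(k)\le\frac{CR}{q'(k)}+Ce^{-cR^2}.$$
Fix $R\ge R_0$ such that the last term is at most $1/(2\Lambda)$. Then $q'\le C$ at distance at least $R$ from $\partial I$.

Put $\ell_0=R+\ell+2$. Lemma 3.1(i) gives $q(k-\ell)\le r(k)\le q(k+\ell)$. Hence $|r(k)-q(x)|\le C$ for $k\in I'$ and $|x-k|\le1$. In particular $|r-q|\le C$ on $I'$, and the last integral in (2.2) is at least $c$. This gives $r'\le C$. ∎

We may assume that $I'$ has length at least $1$. We write $d(k):=\operatorname{dist}(k,\partial I')$.

### 3.2 Comparison of two models

Let a second pair be $(\Lambda,1)$-regular on $I$. From now on, integrals without specified domain that involve either model are over $I'$. On $I'$ put
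$$u:=\tilde q-q,\qquad v:=\tilde r-r,\qquad G(x,y):=v(y)-u(x).$$
Then $\tilde A-A=wG$, where $w(x,y)$ is the average of $\phi$ over the interval $[r(y)-q(x),\ \tilde r(y)-\tilde q(x)]$. By Lemma 3.2, on $I'\times I'$,
$$ce^{-C|x-y|^2}\le w(x,y)\le Ce^{-c|x-y|^2},\qquad H(x,y)+\tilde H(x,y)\le Ce^{-c|x-y|^2}. \tag{3.1}$$
For a sufficiently small $c_0=c_0(\Lambda)>0$ define the error terms
$$e_0(k):=e^{-c_0d(k)^2},\qquad e(k):=e_0(k)+\operatorname*{ess\,sup}_{x\in I}e^{-c_0|x-k|^2}\delta(x).$$

**Lemma 3.3.** *For $k\in I'$ we have $|(\tilde\Delta-\Delta)(k)|+|(\tilde\Delta-\Delta)'(k)|\le Ce(k)$ and*
$$\int(wG)(k,y)\,dy=O(e_0(k)), \tag{3.2}$$
$$\int(wG)(x,k)\,\mu(dx)=(\tilde\Delta-\Delta)'(k)+O(e(k)), \tag{3.3}$$
$$\iint wGs_k\,\mu(dx)\,dy=(\tilde\Delta-\Delta)(k)+O(e(k)). \tag{3.4}$$
*If $\tilde\mu=\mu$ on $I$, all three remainders are $O(e_0(k))$. Furthermore,*
$$|u'(k)|\le C\int(1+|y-k|)\,|wG|(k,y)\,dy+Ce(k), \tag{3.5}$$
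$$|v'(k)|\le C\int(1+|x-k|)\,|wG|(x,k)\,dx+Ce(k)\quad\text{a.e.}, \tag{3.6}$$
$$|v(k)-u(k)|\le C\int e^{-c|x-k|^2}|u'(x)|\,dx+Ce(k). \tag{3.7}$$

*Proof.* Both $\tilde\Delta-\Delta$ and its second derivative are bounded in absolute value by $\delta$. Interpolation on $[k-1,k+1]$ gives the first claim.

By Lemma 3.1(ii) with $R=d(k)$, restricting the integrals in (2.1) and (2.2) to $I'$ costs $O(e_0(k))$. By (3.1), then replacing $\tilde\mu$ by $\mu$ costs at most $C\int e^{-c|x-k|^2}|\rho_{\tilde\mu}-\rho_\mu|(x)\,dx\le Ce(k)$. Subtracting the identities (2.1) for the two pairs yields (3.2)–(3.4).

In the same way, (2.2) yields
$$\frac1{\tilde q'(k)}-\frac1{q'(k)}=\int\big[\phi(\tilde r(y)-\tilde q(k))-\phi(r(y)-q(k))\big]dy+O(e_0(k)). \tag{3.8}$$
Since $|\phi(\tilde s)-\phi(s)|\le\max(|s|,|\tilde s|)\,|\Phi(\tilde s)-\Phi(s)|$, Lemma 3.2 gives (3.5). The second identity in (2.2) gives (3.6) likewise.

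For (3.7), insert $G(x,k)=(v-u)(k)+\int_x^ku'$ into (3.3). Then use $\int w(x,k)\mu(dx)\ge c$, the bound (3.1) and Fubini's theorem. ∎

Call $\omega\colon I'\to(0,\infty)$ an *$L$-weight* if $\log\omega$ is $L$-Lipschitz. The next lemma reduces everything to a bound on $u'$.

**Lemma 3.4.** *Let $\omega$ be an $L$-weight with $|u'|+e\le\omega$ on $I'$. Then $\omega\ge e^{-Ld}$, and there is $C_L=C_L(\Lambda)$ such that:*

*(i) $|v-u|+|v'|\le C_L\omega$ and $|G(x,y)|\le C_Le^{(L+1)|x-y|}\omega(x)$.*

*(ii) If $d(k)\ge C$ and $t\in[0,1)$, then $c\le\sigma(t,k)\le C$ and $|\tilde\sigma(t,k)-\sigma(t,k)|\le C_L\omega(k)$.*

*Proof.* On $\partial I'$ we have $\omega\ge e_0=1$, so $\omega\ge e^{-Ld}$.

(i): Apply in turn (3.7), the identity $G(x,y)=(v-u)(y)+\int_x^yu'$, and (3.6).

(ii): Let $\theta=\sqrt{1-t}$ and $g(p):=(r(k+\theta p)-r(k))/\theta$. With $z=r(k)+\theta\zeta$, the formulas (2.3) become
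$$\Psi(\zeta):=\frac{f_t(z)-k}\theta=\int_{\mathbb R}\big(1_{\{p\ge0\}}-\Phi(g(p)-\zeta)\big)dp,\qquad\Psi'(\zeta)=f_t'(z)=\int_{\mathbb R}\phi(g(p)-\zeta)\,dp.$$
So $\sigma(t,k)=\Psi'(\zeta_*)$, where $\zeta_*$ is the zero of $\Psi$.

Let $\Psi_0$ be the part of the integral over $|p|\le d(k)/\theta$. On this range $c\le g(p)/p\le C$. Hence there is $Z=Z(\Lambda)$ such that, for large $d(k)$,
$$\Psi_0(-Z)\le-1,\qquad\Psi_0(Z)\ge1,\qquad c\le\Psi_0'\le C\ \text{ and }\ |\Psi_0''|\le C\ \text{ on }[-Z,Z].$$

To bound the remaining part, let $|\zeta|\le Z$, $k'=k+d(k)/2$ and $y\ge k+d(k)$. For large $d(k)$, Lemmas 3.1(i) and 3.2 give $z\le q(k')\le r(y)-1$. Thus $s:=r(y)-z\ge1$, and
$$\theta^{-1}(\bar\Phi+\phi)(s/\theta)\le2\phi(s)\le2H(k',y).$$
Apply Lemma 3.1(ii) at $k'$, and argue symmetrically to the left of $k$. We obtain
$$|\Psi-\Psi_0|+|\Psi'-\Psi_0'|\le Ce^{-cd(k)^2}\quad\text{on }[-Z,Z].$$
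For large $d(k)$ it follows that $|\zeta_*|<Z$ and $c\le\Psi'\le C$ on $[-Z,Z]$. This proves the bounds on $\sigma$.

Finally, (i) gives $|\tilde g(p)-g(p)|\le C_L|p|e^{L|p|}\omega(k)$ for $|p|\le d(k)/\theta$. Therefore $|\tilde\Psi_0-\Psi_0|+|\tilde\Psi_0'-\Psi_0'|\le C_L\omega(k)$ on $[-Z,Z]$. Since also $e^{-cd(k)^2}\le C_L\omega(k)$, we get first $|\tilde\zeta_*-\zeta_*|\le C_L\omega(k)$ and then the claim. ∎

The main estimate is an energy inequality of Saint-Venant type.

**Proposition 3.5.** *There is $\lambda=\lambda(\Lambda)>0$ such that $|u'|+e\le C\omega$ on $I'$, where*
$$\omega(k):=e^{-\lambda d(k)/2}+\operatorname*{ess\,sup}_{x\in I}e^{-\lambda|x-k|/2}\delta(x).$$

*Proof.* Fix $k_0\in I'$ and $\lambda\in(0,1]$. Let $\beta(k)=e^{-2\lambda|k-k_0|}$ and
$$\mathcal E=\iint\beta(y)\,wG^2\,\mu(dx)\,dy,\qquad\mathcal D=\int\beta\big((u')^2+(v-u)^2\big),\qquad\mathcal R=\int\beta e^2.$$
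These quantities are finite. Until $\lambda$ is fixed, the constants do not depend on it.

We have $\beta(x)\le e^{2|x-y|}\beta(y)$. So (3.5), (3.1) and the Cauchy–Schwarz inequality give $\int\beta(u')^2\le C(\mathcal E+\mathcal R)$. Combining this with (3.7),
$$\mathcal D\le C(\mathcal E+\mathcal R). \tag{3.9}$$

Now multiply (3.4) by $-\beta(k)u'(k)$ and (3.3) by $\beta(k)(v-u)(k)$. Integrate both over $k\in I'$ and add. This yields
$$\Big|\iint wG\,\Big[\int_x^y\beta u'+\beta(y)(v-u)(y)\Big]\mu(dx)\,dy\Big|\le C\sqrt{\mathcal D\mathcal R}.$$
The square bracket equals
$$\beta(y)G(x,y)+\int_x^y(\beta(k)-\beta(y))\,u'(k)\,dk.$$
The first summand produces $\mathcal E$. For the second, note that for $k\in[x,y]$,
$$|\beta(k)-\beta(y)|\le2\lambda\sinh(|x-y|)\sqrt{\beta(k)\beta(y)}.$$
By the Cauchy–Schwarz inequality and (3.1), its contribution is at most
$$2\lambda\sqrt{\mathcal E}\,\Big(\iint w\,\sinh^2(|x-y|)\,|x-y|\int_{[x,y]}\beta(u')^2\ \mu(dx)\,dy\Big)^{1/2}\le C\lambda\sqrt{\mathcal E\mathcal D}.$$
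Hence $\mathcal E\le C\lambda\sqrt{\mathcal E\mathcal D}+C\sqrt{\mathcal D\mathcal R}$. Fixing $\lambda$ small and using (3.9), we conclude that $\mathcal D\le C\mathcal R$.

The function $\omega$ is a $(\lambda/2)$-weight and $e\le C\omega$, so $\mathcal R\le C\omega(k_0)^2$. Finally, insert $G(k_0,y)=(v-u)(y)+\int_{k_0}^yu'$ into (3.5). We get
$$|u'(k_0)|\le C\sqrt{\mathcal D}+Ce(k_0)\le C\omega(k_0).\qquad∎$$

### 3.3 The short-time limit

Consider a sequence of pairs that are $(\Lambda,1)$-regular on intervals $I_n$, and points $k_n\in I_n'$ with $d(k_n)\to\infty$. We mostly suppress the index $n$. Call the sequence *flat at $k_n$*, with parameters $\rho_*,\sigma_*>0$, if locally uniformly
$$\rho_\mu(k_n+\cdot)\to\rho_*,\qquad\rho_\nu(k_n+\cdot)\to\rho_*,\qquad\Delta(k_n+\cdot)\to\tfrac12\sigma_*^2\rho_*.$$

**Lemma 3.6.** *For a flat sequence, $r(k_n+y)-q(k_n+x)\to(y-x)/\sigma_*$ and $q'(k_n+x)\to1/\sigma_*$ locally uniformly.*

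*Proof.* By Lemma 3.2, along a subsequence, $q(k_n+\cdot)-q(k_n)$ and $r(k_n+\cdot)-q(k_n)$ converge to increasing bi-Lipschitz bijections of $\mathbb R$. Call their inverses $S$ and $T$. By interpolation, $\Delta'(k_n+\cdot)\to0$.

Lemma 3.1(ii) allows us to pass to the limit in (2.1). The first identity becomes $S=\phi*T$. The second becomes
$$\int_{\mathbb R}\big(\Phi(T^{-1}(y)-S^{-1}(x))-1_{\{y\ge x\}}\big)dx=0,$$
that is, $T=\phi*S$. Thus $S=\phi_2*S$, and Lemma A.1(i) shows that $S=T$ is affine, with some slope $s>0$. The third identity becomes
$$\tfrac12\sigma_*^2\rho_*=2\rho_*\int_0^\infty p\,\bar\Phi(p/s)\,dp=\tfrac12s^2\rho_*.$$
So $s=\sigma_*$ along every convergent subsequence. The claim on $q'$ follows from (2.2). ∎

**Lemma 3.7.** *Let two sequences be flat at $k_n$ with the same parameters, and let $\tilde\mu=\mu$ on $I_n$. Let $\omega_n$ be $L$-weights with $|u'|+e\le C\omega_n$, where $L$ and $C$ do not depend on $n$. Put $\kappa_n=\omega_n(k_n)$, and suppose that $(\tilde\Delta-\Delta)(k_n+\cdot)/\kappa_n\to\chi$ in $C^1_{\rm loc}$.*

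*Then, along a subsequence, $U_n:=(u(k_n+\cdot)-u(k_n))/\kappa_n$ converges in $C^1_{\rm loc}$ to a function $U$. With $\varphi:=\phi_{\sigma_*^2}$, it satisfies*
$$U-\varphi*\varphi*U=\frac{\varphi*\chi'}{\rho_*\sigma_*}. \tag{3.10}$$
*If $\chi=0$ and $U$ is affine, then $U=0$.*

*Proof.* Let $V_n:=(v(k_n+\cdot)-u(k_n))/\kappa_n$. By Lemma 3.4, the functions $U_n$, $V_n$ and their derivatives are bounded by $C_Le^{(L+1)|x|}$. So along a subsequence they converge locally uniformly to some $U$ and $V$.

Lemma 3.4 also gives $\kappa_n\ge ce^{-Ld(k_n)}$, whence $e_0(k_n+\cdot)/\kappa_n\to0$ locally uniformly. By Lemma 3.6, $w(k_n+x,k_n+y)\to\sigma_*\varphi(y-x)$. Divide (3.2)–(3.4) by $\kappa_n$. Dominated convergence, justified by (3.1), gives
$$U=\varphi*V,\qquad\rho_*\sigma_*(V-\varphi*U)=\chi',$$
$$\rho_*\sigma_*\iint_{\mathbb R^2}\varphi(y-x)\,(V(y)-U(x))\,s_0(x,y)\,dx\,dy=\chi(0).$$
The first two equations imply (3.10).

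The square bracket in (3.8) is $G(k,y)$ times an average of $\phi'$. Passing to the limit there in the same way gives, locally uniformly in $x$,
$$-\sigma_*^2U_n'(x)\to\sigma_*^2\int_{\mathbb R}\varphi'(y-x)\,(V(y)-U(x))\,dy=-\sigma_*^2U'(x).$$
This proves convergence in $C^1_{\rm loc}$.

Finally, let $\chi=0$ and $U(x)=mx$. Then $V=U$, and the double integral equals $-m\sigma_*^2$. Hence $m=0$. ∎

### 3.4 Proof of the main results

*Proof of Theorem 1.2.* Combine Proposition 3.5 with Lemma 3.4(ii), and undo the rescaling. This gives (i) and (iii). Part (ii) is the case $\delta=0$. ∎

*Proof of Proposition 1.3.* We have $(f_t^{-1})'=1/\sigma(t,\cdot)$. After translating $\tilde B$, we may therefore assume that $\tilde f_t=f_t$ on an open interval. The two-sided Laplace transform of $(\tilde f-f)\phi_{1-t}$ then converges absolutely and vanishes on an interval. Hence $\tilde f=f$ a.e., and $\tilde r=r$.

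Since $F_{\tilde\nu}=F_\nu$ on $I$, the analytic functions $\phi*F_{\tilde\alpha}$ and $\phi*F_\alpha$ agree on the interval $r(I)$. So they agree everywhere, and $\tilde\alpha=\alpha$. The two martingales, and thus their marginals, have the same law. ∎

*Proof of Theorem 1.5.* For small $h=\varepsilon^2$, the pairs $(\mu_h,\nu_h)$ are $(\Lambda,h)$-regular on $I_0$ with a fixed $\Lambda$. In this proof, constants may depend on everything except $h$ and the competing pair. The letters $a,b,I,I_0,J$ refer to the original units, while $k$ and $I'$ refer to the rescaled ones.

Let $\tau$ be a primitive of $k\mapsto1/\sigma_D(\varepsilon k)$, so that
$$|\tau(k)-\tau(k')|=\operatorname{dist}_D(\varepsilon k,\varepsilon k')/\varepsilon.$$
Suppose that $h_n\to0$, $\varepsilon_nk_n\to K$ and $d(k_n)\to\infty$. Then the rescaled pairs are flat at $k_n$ with parameters $\rho_*=\rho(K)$ and $\sigma_*=\sigma_D(K)$. Moreover, $\tau(k_n+x)-\tau(k_n)\to x/\sigma_*$. Write $D=\operatorname{dist}_D(J,\partial I)$.

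**Upper bound.** Fix $\lambda\in(0,\sqrt\pi)$. Let $d_\tau(k)$ be the distance from $\tau(k)$ to $\tau(\partial I')$. Every competing pair has $\delta=0$ on $I$, so $e=e_0\le Ce^{-\lambda d_\tau}$. We claim that
$$m:=\max_{I'}|u'|e^{\lambda d_\tau}$$
is bounded, uniformly over small $h$ and all competing pairs.

Otherwise there are $h_n\to0$ and competing pairs with $m_n\to\infty$. Let $k_n$ attain the maximum. Since $|u'|\le C$, we have $d(k_n)\to\infty$, and we may assume that $\varepsilon_nk_n$ converges. Apply Lemma 3.7 with $\omega_n=m_ne^{-\lambda d_\tau}$ and $\chi=0$. The limit satisfies
$$U=\varphi*\varphi*U,\qquad|U'(0)|=1,\qquad|U'(x)|\le e^{\lambda|x|/\sigma_*}.$$
Lemma A.1(i), applied to $U(\sigma_*\cdot)$, shows that $U$ is affine. Then $U=0$ by Lemma 3.7, a contradiction.

The claim and Lemma 3.4(ii) give $\operatorname{osc}_h(J)\le Ce^{-\lambda D/\varepsilon}$ for small $h$. Letting $\lambda\uparrow\sqrt\pi$ proves the upper bound.

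**Lower bound.** We treat the case $D=\operatorname{dist}_D(j,b)$, where $j=\max J$; the other case is its mirror image. Suppose, for a contradiction, that for some $\lambda'>\sqrt\pi$ and along some sequence $h_n\to0$,
$$\operatorname{osc}_h(J)\le e^{-\lambda'D/\varepsilon}. \tag{3.11}$$
Choose $\lambda$ with $\sqrt\pi<\lambda<\min(\lambda',\sqrt{2\pi})$. Then choose $j_0\in J$ with $j_0<j$ and $\lambda\operatorname{dist}_D(j_0,b)<\lambda'D$.

*The competing pair.* Take a non-zero smooth $\chi\ge0$ with compact support in $(0,\sigma_D(b)/2)$, and let $k_b=b/\varepsilon$. In rescaled units, set
$$\tilde\mu=\mu,\qquad\tilde\nu(dk)=\nu(dk)+\varepsilon\chi''(k-k_b)\,dk.$$
Then $\tilde\Delta=\Delta+\varepsilon\chi(\cdot-k_b)$. For small $h$, the measure $\tilde\nu$ is non-negative, has the same mass and mean as $\nu$, and $\{\tilde\Delta>0\}=\{\Delta>0\}$. So $(\tilde\mu,\tilde\nu)$ is an irreducible pair with the prescribed call prices on $I$. It is regular on $I_0$ with constant $2\Lambda$, and it is flat wherever $(\mu,\nu)$ is.

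*The weight.* We apply Sections 3.1–3.3 on the interval $(j_0,b_0)$, where $b_0=\sup I_0$. From now on $I'$, $d$ and $e$ refer to this interval. Let $\psi(s)=\lambda s$ for $s\le0$ and $\psi(s)=s$ for $s\ge0$, and put
$$\omega_0(k):=\varepsilon\exp\psi\big(\tau(k)-\tau(k_b)\big),\qquad\omega:=\max(\omega_0,e^{-Ld}).$$
Let $b_1=(b+b_0)/2$. For $L$ large and $h$ small, $\omega$ is an $L$-weight with the following properties.

- (a) $\omega(k)=\omega_0(k)$ for $\varepsilon k\ge(j_0+j)/2$. Up to $\varepsilon k=b_1$, this holds because $d\ge c/\varepsilon$ and $\omega_0\ge\varepsilon e^{-C/\varepsilon}$. Beyond that point, $\omega_0\ge\varepsilon e^{c/\varepsilon}\ge1$.
- (b) $e\le C\omega$, because $\delta\le C\varepsilon$ and $\delta$ vanishes outside a bounded neighbourhood of $k_b$.
- (c) $|u'(k)|\le\omega(k)$ when $\varepsilon k\notin[j,b_1]$. To the right, this follows from $|u'|\le C$. To the left, $\varepsilon k\in J$, so (2.2), (3.11) and the choice of $j_0$ give $|u'|\le C\operatorname{osc}_h(J)\le\omega_0$.

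Let $m_n=\max_{I'}|u'|/\omega$. Passing to a subsequence, we distinguish two cases.

*Case 1: $m_n\to\infty$.* By (c), the maximum is attained at points $k_n$ with $\varepsilon_nk_n\in[j,b_1]$. We may assume that these converge. Apply Lemma 3.7 with $\omega_n=m_n\omega$. By (b) and Lemma 3.3 the limiting source vanishes, so $U=\varphi*\varphi*U$. Also $|U'(0)|=1$. Along a further subsequence, one of the following holds.

- If $k_n-k_b\to-\infty$, then (a) gives $|U'(x)|\le e^{\lambda x/\sigma_*}$ for all $x$. Lemma A.1(ii), applied to $U(\sigma_*\cdot)-U(-\infty)$, shows that $U$ is constant.
- If $k_n-k_b$ is bounded below, then (a) gives $|U'(x)|\le Ce^{|x|/\sigma_*}$. Since $1<\sqrt\pi$, Lemma A.1(i) shows that $U$ is affine.

Either way $U=0$ by Lemma 3.7, a contradiction.

*Case 2: $m_n$ is bounded.* Apply Lemma 3.7 at $k_n=k_b$ with $\omega_n=\omega$. Then $\kappa_n=\varepsilon_n$, $\sigma_*=\sigma_D(b)$, and the source is our bump $\chi$. By (a), $|U'(x)|\le Ce^{\psi(x/\sigma_*)}$. After subtracting the constant $U(-\infty)$, the function $U$ obeys the same bound and still solves (3.10).

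Let $z=\sqrt\pi(1+i)$, so that $z^2=2\pi i$. Since $1<\operatorname{Re}z<\lambda$, the function $U(x)e^{-zx/\sigma_*}$ is integrable. Multiply (3.10) by $e^{-zx/\sigma_*}$ and integrate over $\mathbb R$:
$$0=(1-e^{z^2})\int_{\mathbb R}U(x)e^{-zx/\sigma_*}dx=\frac{z\,e^{z^2/2}}{\rho_*\sigma_*^2}\int_{\mathbb R}\chi(x)e^{-zx/\sigma_*}dx.$$
On the support of $\chi$ we have $\cos(\sqrt\pi x/\sigma_*)>0$, so the last integral has positive real part. This is again a contradiction.

Hence (3.11) fails for every $\lambda'>\sqrt\pi$, which proves the lower bound. ∎

## 4 Consequences for pricing and hedging

**Barrier options.** With maturities $T_0<\dots<T_n$, the Bass-LV model is the Markov martingale obtained by concatenating the martingales (1.1). Options that knock out inside the quoted range are almost insensitive to the wings.

**Corollary 4.1.** *Let $M$ and $\tilde M$ be Bass-LV models with the same call prices on $I$ at $T_0,\dots,T_n$. Suppose that $h_i:=T_i-T_{i-1}\le h$ and that the $i$-th pair of marginals is $(\Lambda,h_i)$-regular on $I$, for every $i$. Let $J\subset I$ be compact, and let $g\colon\mathbb R^{n+1}\to[-1,1]$ be measurable and vanish outside $J^{n+1}$. Then*
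$$\big|\mathbb E\,g(\tilde M_{T_0},\dots,\tilde M_{T_n})-\mathbb E\,g(M_{T_0},\dots,M_{T_n})\big|\le Cn\,e^{-c\operatorname{dist}(J,\partial I)/\sqrt h}.$$

*Proof.* We may assume that $\operatorname{dist}(J,\partial I)\ge(\ell_0+1)\sqrt h$, as the bound is trivial otherwise. For one rescaled period, the transition density on $I'$ is $p(x,y)=\phi(r(y)-q(x))r'(y)$. By Lemma 3.2,
$$|\tilde p-p|(x,y)\le Ce^{-c|x-y|^2}\big(|G(x,y)|+|v'(y)|\big).$$
Proposition 3.5 and Lemma 3.4(i) then give $\int_{I'}|\tilde p-p|(x,y)\,dy\le Ce^{-cd(x)}$. The initial laws agree on $J$, so the claim follows by exchanging the $n$ transition kernels one at a time. ∎

**Response to a bump.** Sensitivities are commonly computed by bumping the quotes and recalibrating. Let $\mathcal K$ be the function with Fourier transform
$$\int_{\mathbb R}\mathcal K(x)e^{-i\xi x}dx=\frac{\xi^2/2}{\sinh(\xi^2/2)}.$$

**Proposition 4.2.** *Under Assumption 1.4, fix $K\in I_0$ and $\chi\in C_c^\infty(\mathbb R)$. For small $h$, let $\tilde\sigma_h$ be the Bass local volatility of $(\mu_h,\tilde\nu_h)$, where*
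$$\mathsf C_{\tilde\nu_h}=\mathsf C_{\nu_h}+h^{3/2}\chi\big((\cdot-K)/\sqrt h\big).$$
*Then, locally uniformly in $x$,*
$$\lim_{h\to0}\frac{(\tilde\sigma_h-\sigma_h)(0,K+\sqrt h\,x)}{\sqrt h}=\frac1{\rho(K)\sigma_D(K)}\int_{\mathbb R}\mathcal K(y)\,\chi\big(x-\sigma_D(K)y\big)\,dy.$$

*Proof.* As in the proof of Theorem 1.5, the bumped pair is irreducible and regular on $I_0$ for small $h$. Let $k_0=K/\varepsilon$. Proposition 3.5, applied on $I_0$, gives $|u'|+e\le C\omega$ for the weight $\omega(k)=e^{-cd(k)}+\varepsilon e^{-c|k-k_0|}$. Here $C$ also depends on $\chi$, and $\omega(k_0)/\varepsilon\to1$.

By Lemma 3.7, every sequence $h_n\to0$ has a subsequence along which $u'(k_0+\cdot)/\varepsilon\to U'$. The limit satisfies (3.10) and $|U'(x)|\le Ce^{-c|x|}$. Differentiating (3.10) and taking Fourier transforms gives
$$-\sigma_*^2\,\widehat{U'}(\xi)=\frac1{\rho_*\sigma_*}\,\frac{\sigma_*^2\xi^2/2}{\sinh(\sigma_*^2\xi^2/2)}\,\hat\chi(\xi).$$
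This determines $U'$, so the whole family converges. We conclude using $(\tilde\sigma-\sigma)(0,\cdot)=-u'/(q'\tilde q')$ and Lemma 3.6. ∎

For the finite-difference Dupire volatility $\sqrt{2\Delta/(h\rho_\mu)}$, the same limit holds with $\mathcal K$ replaced by a Dirac mass at zero. Shifting the Fourier contour past the poles at $\sqrt\pi(\pm1\pm i)$ gives
$$\mathcal K(x)=\sqrt{2\pi}\,e^{-\sqrt\pi|x|}\sin\big(\sqrt\pi|x|+\tfrac\pi4\big)+O\big(e^{-\sqrt{2\pi}|x|}\big),\qquad|x|\to\infty.$$
Thus a narrow increase of call prices raises the Bass volatility at the bumped strike, but lowers it on bands of neighbouring strikes. The limiting response oscillates with asymptotic wavelength $2\sqrt{\pi h}\,\sigma_D(K)$.

## A A Liouville-type lemma

**Lemma A.1.** *Let $g\colon\mathbb R\to\mathbb R$ be continuous and satisfy $g=\phi_2*g$.*

*(i) If $|g(x)|\le Ce^{\lambda|x|}$ with $0\le\lambda<\sqrt\pi$, then $g$ is affine.*

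*(ii) If $|g(x)|\le Ce^{\lambda x}$ for all $x\in\mathbb R$, with $\sqrt\pi<\lambda<\sqrt{2\pi}$, then $g=0$.*

*Proof.* The function $(t,x)\mapsto\phi_t*g(x)$ is a smooth solution of the heat equation for $t>0$, and it is $2$-periodic in $t$. Its Fourier coefficients
$$g_n(x)=\frac12\int_1^3\phi_t*g(x)\,e^{-i\pi nt}\,dt,\qquad n\in\mathbb Z,$$
obey the same growth bound as $g$ and solve $g_n''=2\pi in\,g_n$. Hence $g_0$ is affine. For $n\ne0$, the function $g_n$ is a linear combination of $e^{z_nx}$ and $e^{-z_nx}$, where $\operatorname{Re}z_n=\sqrt{\pi|n|}$.

In case (i), the growth bound forces $g_n=0$ for all $n\ne0$, so $g=\phi_2*g=g_0$.

In case (ii), letting $x\to-\infty$ removes $g_0$ and all the terms $e^{-z_nx}$. A non-zero term $e^{z_nx}$ would require $\sqrt{\pi|n|}=\lambda$, which is impossible. Hence $g=0$. ∎
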